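# Approximation Thresholds for the Perturbed Quadratic Programs of $P_*(\kappa)$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian obtained lower bounds to the norm of a least 2-norm solution of a linear complementarity problem (LCP) from a perturbed quadratic program, which is convex when the LCP is monotone. We determine how well this program can be solved when the matrix lies in $P_*(\kappa)$ for a fixed rational $\kappa>0$, a class on which the LCP itself is solvable in polynomial time. For a feasible LCP, the minimum value of the program can be approximated in polynomial time within any factor greater than $(1+4\kappa)^2$. No factor smaller than $(1+4\kappa)^2$ is possible, even for P-matrices, unless every problem in NP has a randomized quasi-polynomial time algorithm. If a row scaling with entries in $[1,1+4\kappa]$ that makes the LCP monotone is supplied, the best factor is $1+4\kappa$, unless P = NP. Even with such a scaling, the norm of a solution of the perturbed program is NP-hard to approximate within $2^n$, where $n$ is the order of the matrix.

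---

This paper concerns the linear complementarity problem

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0 \tag{1}$$

with a rational $n\times n$ matrix $M$ and a rational vector $q$, and the quadratic program

$$v(\varepsilon):=\min_{x\in X}\ x(Mx+q)+\frac{\varepsilon}{2}xx,\qquad X:=\{x\mid Mx+q\ge0,\ x\ge0\} \tag{2}$$

with $\varepsilon>0$. Let $x(\varepsilon)$ solve (2) and let $\bar x$ be a least 2-norm solution of (1). Mangasarian [13, Theorem 1] proved for arbitrary $M$ that

$$\|x(\varepsilon)\|\le \ell(\varepsilon):=\big(2v(\varepsilon)/\varepsilon\big)^{1/2}\le\|\bar x\| \tag{3}$$

and that these bounds become exact as $\varepsilon$ tends to zero. They are readily computed when (2) is convex, as it is for positive semidefinite $M$ or large $\varepsilon$. We ask how much of this survives when $M$ is only slightly non-monotone.

The usual measure of non-monotonicity is that of Kojima, Megiddo, Noma and Yoshise [10]. Fix a rational $\kappa>0$ and put

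$$K:=1+4\kappa,\qquad \sigma(t):=\max\{t,Kt\}$$

The matrix $M$ belongs to $P_*(\kappa)$ if

$$\sum_i\sigma\big(x_i(Mx)_i\big)\ge0\quad\text{for all }x\in R^n \tag{4}$$

For such $M$, problem (1) has a solution whenever $X\neq\emptyset$, and one can be found in polynomial time [10], [5], [7, Theorems 1.4 and 1.5]. We show that $v(\varepsilon)$ can be approximated in polynomial time within any factor above $K^2$ (Theorem 2 below). Our principal result is that no factor below $K^2$ can be achieved unless NP $\subseteq$ RQP, where RQP denotes randomized time $2^{(\log n)^{O(1)}}$ with one-sided error (Theorem 8). Under the same assumption, the threshold for the bound $\ell(\varepsilon)$ is therefore $1+4\kappa$ (Corollary 9).

Call a diagonal matrix $D$ a *certificate* for $M$ if its diagonal entries lie in $[1,K]$ and $DM$ is positive semidefinite. A certificate implies (4). When one is supplied, the threshold for $v(\varepsilon)$ is $K$ unless P = NP, while $\|x(\varepsilon)\|$ is NP-hard to approximate even within $2^n$ (Theorem 4). All our hard instances have P-matrices in $P_*(\kappa)$. Their unique solution $\bar x$ is thus computable in polynomial time, and the difficulty is created by the perturbation.

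Recent work on $P_*(\kappa)$ improves the dependence on $\kappa$ of the time needed to solve (1) [7, 12], and shows that the least admissible $\kappa$ is hard to approximate [12]. Hardness of approximation for general quadratic programs is well known [3], but those results do not cover (2), where a single square matrix satisfying (4) determines both the objective and the constraints. We know of no earlier approximation bound, upper or lower, for (2) on $P_*(\kappa)$ with $\kappa>0$.

Juxtaposition of vectors denotes the scalar product, $\|\cdot\|$ the 2-norm and $\|\cdot\|_1$ the 1-norm. We write $w(x):=Mx+q$ and $g(x):=xw(x)$. To approximate a number $v\ge0$ within $\rho$ is to return a number in $[v,\rho v]$. Algorithms need be correct only on the stated class of matrices, and "poly" stands for a polynomial in the length of the input. We use freely that $\sigma$ is subadditive, that $\sigma(t)\ge dt$ for $d\in[1,K]$, and that $\sigma(t+t')\ge\sigma(t)+t'$ for $t'\geq0$.

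The algorithm comes first. It rests on the affine functions

$$\varphi_x(y):=\frac{xw(y)+yw(x)}{K}-g(x)$$

Part (a) of the next lemma is a familiar inequality from the analysis of interior point methods [10]. Part (b) finds a good $x$ for a given $y$.

**1. Lemma** Let $M\in P_*(\kappa)$.

(a) $\varphi_x(y)\le g(y)$ for all $x,y\in X$.

(b) Given a rational $y\in X$, one can find in polynomial time an $x\in X$ with $\varphi_x(y)\ge g(y)/K^2$.

**Proof** (a) The product $(y_i-x_i)(w_i(y)-w_i(x))$ is at most the nonnegative number $x_iw_i(x)+y_iw_i(y)$. Applying (4) to $y-x$ gives

$$0\le g(x)+g(y)-xw(y)-yw(x)+4\kappa\big(g(x)+g(y)\big)$$

which is the assertion.

(b) Let $D$ be diagonal, with $d_i=w_i(y)/y_i$ if $y_i>0$ and $d_i=0$ otherwise. Consider the LCP in $(x,\xi)$ with data

$$\begin{pmatrix}M&-D\\ D&D\end{pmatrix},\qquad \begin{pmatrix}q\\ -2Dy/K\end{pmatrix}$$

The point $(y,y)$ is feasible. The two products of index $i$ in (4) add up to $x_i(Mx)_i+d_i\xi_i^2$, so the matrix is in $P_*(\kappa)$. Hence a solution $(x,\xi)$ can be found in polynomial time. It satisfies $w(x)\ge D\xi\ge0$ and $x_iw_i(x)=d_ix_i\xi_i$.

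If $d_i>0$, then $\xi_i=\max\{0,2y_i/K-x_i\}$, and therefore

$$x_iw_i(y)+y_iw_i(x)\ge\frac2K\,y_iw_i(y),\qquad x_iw_i(x)\le\frac1{K^2}\,y_iw_i(y)$$

If $d_i=0$, these inequalities hold because $y_iw_i(y)=x_iw_i(x)=0$. Summing over $i$ gives $\varphi_x(y)\ge 2g(y)/K^2-g(y)/K^2$. ∎

**2. Theorem** Given $M\in P_*(\kappa)$ and $q$ with $X\ne\emptyset$, and rational $\varepsilon,\delta>0$, one can find in polynomial time a $y\in X$ with

$$\psi(y):=\frac{g(y)}{K^2}+\frac\varepsilon2yy\le(1+\delta)v(\varepsilon) \tag{5}$$

In particular, the objective of (2) at $y$ is at most $(1+\delta)K^2v(\varepsilon)$.

**Proof** If $q\ge0$, take $y=0$. Otherwise some $q_i<0$, and $v(\varepsilon)\ge\varepsilon q_i^2/(2\|M_i\|^2)\ge2^{-\rm poly}$, where $M_i$ is row $i$ of $M$. The objective value at any point of $X$ yields a box containing all solutions of (2). Let $B$ be the intersection of this box with $X$. If $B$ is a point, we are done. Otherwise we work in rational coordinates on its affine hull, in which $B$ has volume at least $2^{-\rm poly}$.

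The objective $f$ of (2) has Lipschitz constant at most $2^{\rm poly}$ on $B$. Shrinking $B$ about $x(\varepsilon)$ therefore gives a convex set $B_0\subseteq B$ of volume at least $2^{-\rm poly}$ on which $f\le(1+\delta)v(\varepsilon)$.

Run the central-cut ellipsoid method with its usual rounding [8, Section 3.2]. At a center outside $B$, cut with a violated inequality. At a center $y\in B$, take $x$ from Lemma 1(b) and form

$$A(u):=\varphi_x(u)+\varepsilon yu-\frac\varepsilon2yy$$

Then $A\le f$ on $X$ and $A(y)\ge\psi(y)$. Stop if $A$ is constant on $B$, and otherwise retain the halfspace $A(u)\le A(y)$.

If $y$ violates (5), then $A(u)<A(y)$ for all $u\in B_0$, so the method continues and retains $B_0$. After polynomially many steps the ellipsoid is too small to contain $B_0$. Hence some center in $B$ satisfies (5), and we return the one with the least $\psi$. ∎

We turn to lower bounds, for which it is convenient to construct subspaces in place of matrices. Call a subspace $L$ of $R^k\times R^k$ *admissible* if it has dimension $k$ and

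$$\sum_i\sigma(a_ib_i)\ge0\quad\text{for all }(a,b)\in L \tag{6}$$

A diagonal $D$ with entries in $[1,K]$ is a certificate for $L$ if $aDb\ge0$ on $L$. The next lemma shows that the perturbation term in (2) can enforce side constraints.

**3. Lemma** Let the following rational data be given: an admissible subspace $L$, a system of linear inequalities defining a nonempty polytope $Y$ of nonnegative points in a translate of $L$, an index set $J$, and $\delta>0$. Put

$$F(a,b):=ab+\|a_J\|^2,\qquad F^*:=\min_YF$$

One can compute in polynomial time a P-matrix $M\in P_*(\kappa)$, of order independent of $\delta$, and a vector $q$ such that for $\varepsilon=2$:

(a) $|v(\varepsilon)-F^*|\le\delta$.

(b) For each solution $x(\varepsilon)$ of (2) there is an $(a,b)\in Y$ with $F(a,b)\le F^*+\delta$ and $\big|\,\|x(\varepsilon)\|^2-\|a_J\|^2\big|\le\delta$.

(c) A certificate for $L$, extended by ones, is a certificate for $M$.

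**Proof** For $\mu>0$, map $(a,b)$ to $x:=a+\mu b$, $w:=b+\mu x$. Then $x_iw_i=a_ib_i+\mu b_i^2+\mu x_i^2$, so on $L$

$$\sum_i\sigma(x_iw_i)\ge\mu\|b\|^2+\mu\|x\|^2 \tag{7}$$

Thus $x=0$ implies $b=a=0$. Since $L$ has dimension $k$, its image is the graph of a matrix $M^0$. The image of the translate is then the graph of $M^0x+q^0$ for some $q^0$. The polytope $Y$ becomes a polytope $Y^0=\{x\mid Cx\le c\}$ on which $x\ge0$ and $M^0x+q^0\ge0$.

Put $G(x):=x(M^0x+q^0)+\|x_J\|^2$ and $G^*:=\min_{Y^0}G$. Since $Y$ is bounded by $2^{\rm poly}$, we can choose $\mu=2^{-\rm poly}$ so that throughout $Y$

$$|G(x)-F(a,b)|\le\frac\delta4,\qquad \big|\,\|x_J\|^2-\|a_J\|^2\big|\le\frac\delta4,\qquad \mu^2\|x\|^2\le\frac\delta4 \tag{8}$$

Choose $\tau=2^{-\rm poly}$ with $\tau\|C\|^2\le\mu$, and let

$$M^1:=\begin{pmatrix}M^0&0\\-\tau C&\tau I\end{pmatrix},\qquad q^1:=\begin{pmatrix}q^0\\ \tau c\end{pmatrix}$$

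By (7), the sum (4) for $M^1$ at $(x,\xi)$ is at least

$$\mu\|x\|^2+\tau\xi(\xi-Cx)\ge\frac\mu2\|x\|^2+\frac\tau2\|\xi\|^2$$

Hence $M^1\in P_*(\kappa)$. It is a P-matrix, because every nonzero vector has a positive product in (4). The same estimates hold with the weights of a certificate in place of $\sigma$.

Let $S$ be diagonal, with entries $1$ for the variables $x_J$, entries $1/\mu$ for the other components $x_{\bar J}$ of $x$, and entries $\theta>0$ for $\xi$. Put $M:=SM^1S$ and $q:=Sq^1$. The substitution $(x,\xi)=S\tilde x$ preserves all the products, so $M$ inherits the properties of $M^1$, including (c). The objective of (2) at $\tilde x$ is

$$G(x)+\tau\xi(\xi-Cx+c)+\mu^2\|x_{\bar J}\|^2+\theta^{-2}\|\xi\|^2 \tag{9}$$

and each term is nonnegative on the feasible set. Taking $x\in Y^0$ and $\xi=0$ gives $v(2)\le G^*+\delta/4$.

At a solution we therefore have $Cx-c\le\xi$ and $\|\xi\|\le\theta(G^*+\delta/4)^{1/2}$. By Hoffman's error bound for rational systems [16, Chapter 10], $x$ lies within $2^{\rm poly}\theta$ of some $x^0\in Y^0$, with a constant independent of $\theta$. Choose $\theta=2^{-\rm poly}$ so that both $G$ and $\|x_J\|^2$ change by at most $\delta/4$ between $x$ and $x^0$. Then

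$$G^*-\delta/4\le G(x)\le v(2)\le G^*+\delta/4$$

Consequently $G(x^0)\le G^*+\delta/2$, and the last three terms of (9) total at most $\delta/2$. In particular $0\le\|\tilde x\|^2-\|x_J\|^2\le\delta/2$. Now (8) gives (a), and it gives (b) for the point of $Y$ corresponding to $x^0$. ∎

The choice $\varepsilon=2$ loses nothing. For any other $\varepsilon$, multiply $M$ and $q$ by $\varepsilon/2$. The resulting program has the same solutions, and its value is multiplied by $\varepsilon/2$.

Our subspaces come from projection games. Such a game consists of a bipartite multigraph without isolated vertices, a finite label set $\Sigma_j$ for each vertex $j$, and a map $\pi_e:\Sigma_c\to\Sigma_u$ for each edge $e=(c,u)$. We write $c$ for left vertices and $u$ for right vertices. A labeling satisfies $e$ if $\pi_e$ takes the label of $c$ to that of $u$. Let $k_j$ be the fraction of edges at $j$, and let $E_c$ and $E_u$ denote averages with these weights.

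Let $V$ be the space of all real vectors $z=(z_{j\alpha})$, $\alpha\in\Sigma_j$, such that $t:=\sum_\alpha z_{j\alpha}$ is the same for every $j$ and

$$z_{u\beta}=\sum_{\alpha:\ \pi_e(\alpha)=\beta}z_{c\alpha}\quad\text{for all }e=(c,u),\ \beta\in\Sigma_u \tag{10}$$

Put $Z:=\{z\in V\mid z\ge0,\ t=1\}$. Encoding a game by a subspace of this kind is a known device; see for example [4].

**4. Theorem** Fix a rational $\varepsilon>0$, and suppose that a rational certificate $D$ is supplied with $M$.

(a) If $X\neq\emptyset$, then $v(\varepsilon)$ can be approximated within $K$ in polynomial time.

(b) For $1\le\rho<K$, approximating $v(\varepsilon)$ within $\rho$ is NP-hard, even for P-matrices.

(c) Approximating the norm of some solution of (2) within $2^n$ is NP-hard, even for P-matrices.

**Proof** (a) On $X$ the convex function $xDw(x)/K$ lies between $g(x)/K$ and $g(x)$. Substitute it for $g$ in (2) and solve the resulting convex quadratic program [11].

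(b) For each fixed $\eta>0$, it is NP-hard to distinguish games in which some labeling satisfies every edge from games in which no labeling satisfies more than a fraction $\eta$ [1, 15]. Choose $\eta$ with $\rho/K<1-\eta$. We may assume $Z\ne\emptyset$, since this can be tested and holds in the first case.

Let $L$ have parameters $z\in V$, $\lambda\in V^\perp$ and free numbers $s_{u\beta}$, and let its coordinate pairs $(a_i,b_i)$ be

$$(z_{c\alpha},\ \lambda_{c\alpha}),\qquad \big(z_{u\beta},\ k_u(t-z_{u\beta})+s_{u\beta}\big),\qquad \Big(z_{u\beta},\ \frac{k_uz_{u\beta}-s_{u\beta}}K+\lambda_{u\beta}\Big)$$

The parametrization is one-to-one, and the dimension equals the number of pairs. With weights $K,1,K$ on the three kinds of pairs, the products sum to $t^2+Kz\lambda=t^2$. Thus $L$ is admissible and has a certificate.

Let $Y$ be given by $z\in Z$, $\lambda=0$, $s=0$. Its points are nonnegative, and on it

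$$ab=1-(1-1/K)E_u\|z_u\|^2$$

Let $\omega\in[1/K,1]$ be the minimum of this function. A labeling that satisfies every edge gives $\omega=1/K$. Conversely, given $z\in Z$, label each $u$ by the index of a largest entry of $z_u$, and draw the label of each $c$ from the distribution $z_c$. By (10), the expected fraction of satisfied edges is $E_u\max_\beta z_{u\beta}\ge E_u\|z_u\|^2$. In the second case we therefore have $\omega\ge1-\eta$. Lemma 3 with $J=\emptyset$ and small $\delta$ proves (b).

(c) Keep this construction, with $1-\eta>1/K$. Append to $L$ a pair $(a_0,0)$ with $a_0$ free, and translate it to $(a_0,2/K)$. Now let $Y$ be given by

$$z\in V,\quad z\ge0,\quad \lambda=0,\quad s=0,\quad a_0=1-t\ge0$$

and take $J=\{0\}$. For fixed $a_0$, the minimum of $F$ is

$$\omega(1-a_0)^2+\frac2Ka_0+a_0^2=F^*+(1+\omega)(a_0-a^*)^2,\qquad a^*:=\frac{\omega-1/K}{1+\omega}$$

By Lemma 3(b), every solution of (2) has norm within $2\sqrt\delta$ of $a^*$. In the first case $a^*=0$, and in the second $a^*\ge(1-\eta-1/K)/2>0$. The order $n$ does not depend on $\delta$, so we may take $\delta$ to be a small constant times $4^{-n}$. ∎

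The following example indicates how a second factor $K$ can arise.

**5. Example** Consider the three pairs

$$(a,\gamma a),\qquad(a,2b),\qquad(b,b)$$

with real $a,b$ and $0<\gamma<1$. The sum (6) is at least $K\gamma a^2+2ab+Kb^2$, with equality when $ab\le0$. It is therefore nonnegative for all $a,b$ exactly when $\gamma\ge K^{-2}$. The plain sum of products is $\gamma$ at $(a,b)=(1,0)$ and is $1$ at $(0,1)$.

In our reduction, $a$ will be the mass on the correct label of a vertex and $b$ the mass on the other labels. The correct label is unknown, so the construction must treat all labels alike. It must also have as many parameters as pairs. The next lemma meets both requirements. Part (a) reproduces Example 5 up to an error, and part (b) supplies a positive term that will absorb this error.

**6. Lemma** Let $z\in R^H$. For each unordered pair of distinct indices let $s_{\alpha\beta}$ be a real number. Put $r_\alpha:=\sum_{\beta\ne\alpha}s_{\alpha\beta}$, $y:=z+\mu r$, and

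$$T:=2\sum_{\alpha<\beta}\sigma\big((y_\alpha+s_{\alpha\beta})(y_\beta+s_{\alpha\beta})\big)+Kz(\gamma z-\theta r)$$

(a) Let $0<\mu\le1/(2K)$, $\gamma=1/(K(K-\mu/2))$ and $\theta=2/K$. If $z'$ is $z$ with any one entry deleted, then $T\ge-(2K/\mu)\|z'\|^2$.

(b) Let $\mu=0$, $\gamma=1$ and $\theta=(K+1)/K$. Then $T\ge\kappa\|z\|_1^2/(1+\ln H)$.

**Proof** (a) Let the deleted index be $1$, and put $b:=\sum_{\beta>1}y_\beta$. Use $\sigma(t)\ge t$ for pairs containing $1$ and $\sigma(t)\ge Kt$ for the others. Expanding and dropping nonnegative squares gives $T\ge T_1+\sum_{\beta>1}T_\beta$, where

$$T_1=Kb^2+2y_1b+K\gamma z_1^2+2\mu r_1^2$$

$$T_\beta=-Ky_\beta^2+2Ky_\beta r_\beta-2z_\beta r_\beta-2(K-1)y_\beta s_{1\beta}+2s_{1\beta}^2$$

By the Cauchy-Schwarz inequality,

$$y_1^2\le\Big(\frac1{K\gamma}+\frac\mu2\Big)(K\gamma z_1^2+2\mu r_1^2)=K(K\gamma z_1^2+2\mu r_1^2)$$

Since $Kb^2+2y_1b\ge-y_1^2/K$, we have $T_1\ge0$.

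The last two terms of $T_\beta$ total at least $-(K-1)^2y_\beta^2/2$. Also $K+(K-1)^2/2\le K^2$, and $K^2y_\beta^2\le2K^2z_\beta^2+K\mu r_\beta^2$ because $2K\mu\le1$. Hence

$$T_\beta\ge-2K^2z_\beta^2+2(K-1)z_\beta r_\beta+K\mu r_\beta^2\ge-\Big(2K^2+\frac K\mu\Big)z_\beta^2\ge-\frac{2K}\mu z_\beta^2$$

(b) Since $2\sigma(t)=(K+1)t+4\kappa|t|$, the terms in $zr$ cancel and

$$T=\frac{K+1}2\Big(\sum_\alpha z_\alpha\Big)^2+2\kappa\|z\|^2+\sum_{\alpha<\beta}\Big[(K+1)s_{\alpha\beta}^2+4\kappa\big|(z_\alpha+s_{\alpha\beta})(z_\beta+s_{\alpha\beta})\big|\Big]$$

Order the indices so that $|z_1|\ge|z_2|\ge\cdots$. Each bracket is at least $\kappa z_\beta^2$: use its first term if $|s_{\alpha\beta}|\ge|z_\beta|/2$, and its second term otherwise. Thus $T\ge\kappa\sum_\beta\beta z_\beta^2$. Finally, $\|z\|_1^2\le(\sum_\beta1/\beta)\sum_\beta\beta z_\beta^2$. ∎

For (b) to absorb the error in (a), we need a game in which incorrect labels carry very little 2-norm. This must hold for every vector of $V$, including vectors that have both signs or are concentrated on a few vertices. We assemble the game from standard parts: Shen's linearization operator [17], curves through the queried points [1], and surfaces containing those curves [14, 6]. The estimate (11) is the additional property that we require of it.

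We shall use the line-point test of Arora and Sudan [2] in the following form [9, Theorem 1.5].

> There is an absolute constant $\tau>0$ with this property. Let $\mathbb F$ be a field with $p$ elements, and let $2(d/p)^\tau<\nu\le1$. Let $\beta:\mathbb F^k\to\mathbb F$, and assign a univariate polynomial of degree at most $d$ to each line. Suppose that at a random point of a random line, the polynomial of the line agrees with $\beta$ with probability at least $\nu$. Then some polynomial of total degree at most $d$ agrees with $\beta$ on at least a fraction $\nu/2$ of $\mathbb F^k$.

We also use the Schwartz-Zippel bound: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/l$ of a product of sets of size at least $l$.

**7. Lemma** Let $m$ be sufficiently large. From a 3-CNF formula with at most $2^{m-1}$ variables and no repeated clauses, one can construct in time $2^{O(m^4)}$ a projection game with $Z\ne\emptyset$ and with label sets of size at most $H=2^{O(m^4)}$, such that:

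(a) If the formula has exactly one satisfying assignment, then there is a labeling that satisfies every edge and for which

$$E_u\|z_u'\|^2\le3m^{-5}\,E_c\|z_c\|_1^2\quad\text{for all }z\in V \tag{11}$$

where $z'_u$ is $z_u$ with the entry at the label of $u$ deleted.

(b) If the formula is unsatisfiable, then (11) holds with $z'_u:=z_u$.

**Proof** *Polynomial identities.* Add variables fixed by unit clauses until there are $2^{m-1}$ variables. Identify the literals with $\{0,1\}^m$ so that negation changes the first bit. Write clauses as ordered triples, allowing repetitions, and add the clause $(l,l,\neg l)$ for each literal $l$. None of this changes the number of satisfying assignments.

Let $N:=3m$, and let $\mathbb F$ have prime order $p$ with $2^m<p<2^{m+1}$. Let $\Phi$ be the multilinear polynomial in $y=(y',y'',y''')\in\mathbb F^N$ that equals the indicator of the set of clauses on $\{0,1\}^N$. Put

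$$\Lambda_jQ:=(1-y_j)Q|_{y_j=0}+y_jQ|_{y_j=1}$$

and let $l_0,\dots,l_{N+1}$ be the Lagrange polynomials for the nodes $0,\dots,N+1$. For a polynomial $P(y_0,y)$, write $P_i:=P(i,\cdot)$ and consider the identities

$$\begin{aligned}
&P_0(y)=P_0(y',0,0),\qquad P_0=\Lambda_jP_0\ \ (1\le j\le m),\qquad P_0|_{y_1=0}+P_0|_{y_1=1}=1\\
&P_1(y)=\Phi(y)\,P_0(y',0,0)\,P_0(y'',0,0)\,P_0(y''',0,0)\\
&P_{j+1}=\Lambda_jP_j\ \ (1\le j\le N),\qquad P_{N+1}=0,\qquad P=\sum_{i=0}^{N+1}l_i(y_0)P_i
\end{aligned} \tag{12}$$

The first line says that $P_0$ is the multilinear extension of a function $f$ on the literals with $f(l)+f(\neg l)=1$. The remaining identities determine $P$ from $f$. Since $\Lambda_N\cdots\Lambda_1P_1$ is the multilinear extension of $P_1$ from $\{0,1\}^N$, the condition $P_{N+1}=0$ says that $f$ vanishes at some literal of every clause. The added clauses force $f$ to take values in $\{0,1\}$.

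Reading $0$ as true, we see that solutions of (12) correspond one-to-one to satisfying assignments. Since $\Lambda_j$ does not raise degrees, each solution has degree at most $d:=3N+1$. In case (a), denote the unique solution by $P^*$.

Evaluating (12) at a point $\omega\in\mathbb F^{N+1}$ requires the values of $P$ at a list of $R=O(m)$ points, one for each occurrence of $P$. Call a vector in $\mathbb F^R$ *acceptable* for $\omega$ if all the equations hold when its entries replace these occurrences. Acceptable vectors exist, because distinct equations use distinct entries and each equation can be solved for one of its entries. If $Q$ has degree at most $d$ and does not solve (12), then it violates an identity of degree at most $4d$. Its values are therefore acceptable for at most a fraction $4d/p$ of all $\omega$.

*The game.* Let $\Gamma_\omega$ be the curve of degree less than $R$ that passes through the listed points at $s=1,\dots,R$. Put $\Pi(s):=(s-1)\cdots(s-R)$.

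The right vertices are the points $u\in\mathbb F^{N+1}$, with label set $\mathbb F$. The left vertices are the triples $c=(\omega,a,b)$ of such points. Each triple defines a surface

$$c(s,s'):=\Gamma_\omega(s)+\Pi(s)a+s'b$$

A label of $c$ is a polynomial $\alpha(s,s')$, of total degree at most $dR$ and of degree at most $d$ in $s'$, such that $(\alpha(1,0),\dots,\alpha(R,0))$ is acceptable for $\omega$. For each $(s,s')$ with $\Pi(s)\ne0$, there is an edge $e$ from $c$ to $c(s,s')$, with $\pi_e(\alpha):=\alpha(s,s')$.

The graph is regular on each side. It has $2^{O(m^2)}$ edges, and each vertex has at most $p^{(d+1)(dR+1)}=2^{O(m^4)}$ labels. By interpolation $\Sigma_c$ is nonempty, and it is invariant under adding scalar multiples of $\Pi$. Hence the uniform distributions on the label sets form a point of $Z$. In case (a), the labels $P^*(u)$ and $P^*\circ c$ satisfy every edge.

*Incorrect labels satisfy few edges.* Let $\beta$ be a labeling of the right vertices, subject in case (a) to $\beta(u)\ne P^*(u)$ for all $u$. Let $\alpha_c$ be any labels of the left vertices, and let $\chi(e)$ be the indicator that $e$ is satisfied. With $\nu:=m^{-20}$, we claim that the average over all edges obeys

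$$E_e\,\chi(e)\le2\nu \tag{13}$$

Let $\mathcal Q$ be the set of polynomials of degree at most $d$ that agree with $\beta$ on at least a fraction $\nu/4$ of the points. Then $|\mathcal Q|<8/\nu$. Otherwise the agreement sets of $8/\nu$ members would cover a fraction at least $2-(8/\nu)^2d/p>1$. By the restriction on $\beta$, no member of $\mathcal Q$ solves (12).

Let $U$ be the union of the agreement sets of the members of $\mathcal Q$. Define $\tilde\beta(u):=u_0^{d+1}$ on $U$ and $\tilde\beta:=\beta$ elsewhere. Every polynomial of degree at most $d$ agrees with $\tilde\beta$ on a fraction at most $\nu/4+(d+1)/p<\nu/2$. By the line-point theorem, even the best polynomials on the lines have average agreement less than $\nu$ with $\tilde\beta$.

For a random edge with $b\ne0$, the line $c(s,\cdot)$ is uniformly distributed. Given $c$ and $s$, the endpoint is uniform on this line, and $\alpha_c(s,\cdot)$ has degree at most $d$. Thus the satisfied edges ending outside $U$ form a fraction at most $\nu+1/p$.

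A satisfied edge ending in $U$ has $\alpha_c(s,s')=Q(c(s,s'))$ for some $Q\in\mathcal Q$. Fix $Q$. The identity $\alpha_c=Q\circ c$ makes the values of $Q$ acceptable for $\omega$, so it has probability at most $4d/p$. When it fails, the two polynomials agree on at most a fraction $dR/(p-R)$ of the edges at $c$. Altogether

$$E_e\,\chi(e)\le\nu+\frac1p+\frac8\nu\Big(\frac{4d}p+\frac{dR}{p-R}\Big)$$

which proves (13) for large $m$.

*A weighted version.* Let $h\ge0$ be a function on the right vertices with $E_uh^2=1$. Let $A_c$ be the average of $\chi(e)h(u)$ over the edges $e=(c,u)$ at $c$. We claim that

$$E_cA_c^2\le9m^{-10} \tag{14}$$

Let $h'$ equal $h$ where $h>m^5$ and zero elsewhere, so that $E_uh'\le m^{-5}$. Let $\chi_c$ and $h'_c$ be the averages of $\chi$ and $h'$ over the edges at $c$. Then $A_c\le m^5\chi_c+h'_c$.

Two independent choices of $(s,s')$ with $\Pi(s)\ne0$ give linearly dependent vectors $(\Pi(s),s')$ with probability $1/p$. When these vectors are linearly independent, the two endpoints are independent and uniform as $a,b$ vary. When they are dependent, the Cauchy-Schwarz inequality bounds the mean product of the two values of $h'$ by $1$. Hence $E_c(h'_c)^2\le m^{-10}+1/p$. Using $\chi_c^2\le\chi_c$ and (13), we obtain

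$$E_cA_c^2\le4m^{10}\nu+2m^{-10}+2/p\le9m^{-10}$$

*Proof of (11).* Given $z\in V$, let $\beta(u)$ index an entry of $z'_u$ of largest absolute value, and let $h(u)$ be that absolute value. If $h=0$ there is nothing to prove. Otherwise scale $z$ so that $E_uh^2=1$. Choose each $\alpha_c$ to maximize $A_c$, and put $W:=(E_c\|z_c\|_1^2)^{1/2}$. By (10), on each edge

$$h(u)^2\le\sum_{\alpha:\ \pi_e(\alpha)=\beta(u)}|z_{c\alpha}|\,h(u)$$

Averaging and using (14) gives $1\le E_c\big(\|z_c\|_1A_c\big)\le3m^{-5}W$. Equation (10) also gives $\|z_u\|_1\le\|z_c\|_1$ on each edge. Therefore

$$E_u\|z'_u\|^2\le E_u\big(h(u)\|z_u\|_1\big)\le W\le3m^{-5}W^2$$

which is (11). ∎

We can now show that the constant in Theorem 2 cannot be lowered.

**8. Theorem** Fix rational $\kappa>0$ and $\varepsilon>0$, and let $1\le\rho<(1+4\kappa)^2$. If $v(\varepsilon)$ can be approximated within $\rho$ in polynomial time for all P-matrices $M\in P_*(\kappa)$ and all $q$, then NP $\subseteq$ RQP.

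**Proof** By the randomized reduction of Valiant and Vazirani [18], it suffices to distinguish in quasi-polynomial time between unsatisfiable 3-CNF formulas and those with exactly one satisfying assignment. The answer on other formulas is immaterial. Take the game of Lemma 7, with $m$ logarithmic in the size of the formula and larger than a constant depending on $\kappa$ and $\rho$.

Choose rational constants $\mu\in(0,1/(2K)]$ and $\eta>0$ so small that

$$\rho(\gamma+2\eta)<1-\eta,\qquad\text{where }\gamma:=\frac1{K(K-\mu/2)} \tag{15}$$

This is possible because $\rho<K^2$. Assign parameters to the vertices by

$$(\mu_u,\gamma_u,\theta_u,\eta_u):=\Big(\mu,\gamma,\frac2K,k_u\Big),\qquad(\mu_c,\gamma_c,\theta_c,\eta_c):=\Big(0,1,\frac{K+1}K,\eta k_c\Big)$$

The subspace $L$ has parameters $z\in V$, $\lambda\in V^\perp$, and a free number $s_{j\alpha\beta}$ for each vertex $j$ and each unordered pair of its labels. Order each label set, and define $r_j$ and $y_j:=z_j+\mu_jr_j$ as in Lemma 6. The coordinate pairs of $L$ are

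$$\big(y_{j\alpha}+s_{j\alpha\beta},\ \ 2\eta_j(y_{j\beta}+s_{j\alpha\beta})\big),\qquad\alpha<\beta \tag{16}$$

$$\big(z_{j\alpha},\ \ \eta_j(\gamma_jz_{j\alpha}-\theta_jr_{j\alpha})+\lambda_{j\alpha}\big),\qquad\alpha\in\Sigma_j \tag{17}$$

The parameter space has dimension equal to the number of pairs. Suppose that all pairs vanish. Then (17) gives $z=0$, and (16) gives $s_{j\alpha\beta}=-\mu_jr_{j\alpha}=-\mu_jr_{j\beta}$. Summing over $\beta\neq\alpha$ gives $r_{j\alpha}=-(|\Sigma_j|-1)\mu_jr_{j\alpha}$. Hence $r=0$, then $s=0$, and then $\lambda=0$. So $L$ has the required dimension.

To verify (6), use $\sigma(t)\ge Kt$ on the pairs (17). The multipliers contribute $Kz\lambda=0$. What remains is the sum over the vertices $j$ of $\eta_j$ times the quantity $T$ of Lemma 6. Apply Lemma 6(b) at the left vertices. At the right vertices apply Lemma 6(a), deleting the correct label if the formula is satisfiable and any label otherwise. With (11) we obtain

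$$\begin{aligned}
\sum_i\sigma(a_ib_i)&\ge\frac{\eta\kappa}{1+\ln H}E_c\|z_c\|_1^2-\frac{2K}\mu E_u\|z_u'\|^2\\
&\ge\Big(\frac{\eta\kappa}{1+\ln H}-\frac{6K}{\mu m^5}\Big)E_c\|z_c\|_1^2
\end{aligned}$$

Since $\ln H=O(m^4)$, this is nonnegative for large $m$. Thus $L$ is admissible for both kinds of formula. The satisfying assignment enters only this verification, not the construction of $L$.

Let $Y$ be given by $z\in Z$, $s=0$, $\lambda=0$. It is a nonempty polytope of nonnegative points of $L$, and on it

$$ab=\sum_j\eta_j\big(1-(1-\gamma_j)\|z_j\|^2\big)=1+\eta-(1-\gamma)E_u\|z_u\|^2$$

If the formula has exactly one satisfying assignment, the correct labeling gives $ab=\gamma+\eta$. If it is unsatisfiable, then (11) and $\|z_c\|_1=1$ give $ab\ge1+\eta-3m^{-5}\ge1$ throughout $Y$.

Apply Lemma 3 with $J=\emptyset$ and $\delta=\eta$. In time $2^{O(m^4)}$ we obtain a P-matrix $M\in P_*(\kappa)$ and a vector $q$ with

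$$v(2)\le\gamma+2\eta\ \text{ in the first case},\qquad v(2)\ge1-\eta\ \text{ in the second}$$

After rescaling to the prescribed $\varepsilon$, an approximation within $\rho$ distinguishes the two cases by (15). ∎

Theorems 2 and 8 have the following consequence for Mangasarian's bound (3).

**9. Corollary** Fix a rational $\kappa>0$, and consider feasible problems (1) with $M\in P_*(\kappa)$ and rational $\varepsilon>0$. For each fixed $\rho>1+4\kappa$, one can compute in polynomial time a number $\hat\ell$ with

$$\ell(\varepsilon)/\rho\le\hat\ell\le\ell(\varepsilon)\le\|\bar x\|$$

For $1\le\rho<1+4\kappa$ this is impossible unless NP $\subseteq$ RQP.

**Proof** The point $y$ of Theorem 2 satisfies $v(\varepsilon)/K^2\le\psi(y)\le(1+\delta)v(\varepsilon)$. Choose $\delta$ with $(1+\delta)K^2<\rho^2$, and round $\big(2\psi(y)/((1+\delta)\varepsilon)\big)^{1/2}$ downward with sufficiently small relative error. Conversely, $\varepsilon\rho^2\hat\ell^2/2$ approximates $v(\varepsilon)$ within $\rho^2$, so Theorem 8 applies. ∎

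The assumption needed for Theorem 8 is stronger than P $\ne$ NP for two reasons. Randomization isolates one satisfying assignment, and the label sets of Lemma 7 have quasi-polynomial size. Under P $\ne$ NP alone, we have excluded only the factors below $1+4\kappa$ for $v(\varepsilon)$, by Theorem 4(b).
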